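# SPECTRAL CONDITIONS UNDER WHICH THE COMPLEX SYMMETRIC QMR METHOD REACHES EVERY TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the quasi-minimal residual method (QMR) with look-ahead solves a finite nonsingular complex symmetric system unless an incurable breakdown occurs. We ask what remains of this fact for a bounded invertible operator $A=A^T$ on $\ell^2$. We assume that the Lanczos process does not terminate, but we allow near-breakdowns of any severity. Let $\theta=\max|1-\lambda/\mu|$, where $\mu$ ranges over the essential spectrum, and $\lambda$ over the essential spectrum and those isolated eigenvalues which the starting residual hides from the Lanczos process. We prove that the residuals satisfy $\liminf\|r_k\|^{1/k}\le216\,\theta$, and that $\liminf\|r_k\|^{1/k}\le\theta$ if the essential spectrum has logarithmic capacity zero. The second bound is attained for every $\theta<1$. At $\theta=1$ the method can stagnate forever, even for a real positive definite operator with simple eigenvalues and condition number arbitrarily close to 2. The lower limit cannot be replaced by a limit.

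**Key words.** complex symmetric operators, Lanczos algorithm, quasi-minimal residual method, incurable breakdown, essential spectrum, Padé approximation

**AMS(MOS) subject classifications.** 65F10, 65J10, 41A21

## 1. Introduction.

The QMR method was introduced by Freund [5] for linear systems

$$Ax=b,\qquad A=A^T. \tag{1.1}$$

It uses a Lanczos basis which is orthogonal with respect to the indefinite form $y^Tx$. No second starting vector is available, so the near-breakdowns of the process are dictated by $A$ and $r_0=b-Ax_0$.

For matrices, Section 5 of [5] identifies the only obstacle to solving (1.1) in exact arithmetic, namely an incurable breakdown. For diagonalizable $A$, this occurs precisely when an eigencomponent $u\ne0$ of $r_0$ is quasi-null, $u^Tu=0$. In particular, it cannot occur if the eigenvalues are simple [5, Theorem 5.1 and Corollary 5.2].

This guarantee rests on finite termination. It says nothing about the number of steps as a discretization is refined. We therefore ask the following question.

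*Let $A$ be an operator, and suppose that the Lanczos process never ends. Must QMR eventually meet every residual tolerance?*

The convergence bounds known to us do not decide this, because they contain quantities produced by the Lanczos process itself. Freund and Nachtigal [6] use the eigenvector condition number of the final Lanczos matrix. Bank and Chan [1] assume an inf-sup condition on the Krylov subspaces. Hochbruck and Lubich [11] use the norms of oblique projectors, and the recent mesh-independence analysis of complex symmetric QMR in [10] assumes a lower bound for $|v^Tv|/\|v\|^2$ over the Lanczos vectors $v$.

The difficulty is familiar from Padé approximation. The Lanczos polynomials are Padé denominators, and their zeros may lie anywhere [18]. Moreover, there need not be any locally uniformly convergent subsequence of Padé approximants [14]. The general positive results [12, 13, 16] allow exceptional sets, whereas (1.1) requires an estimate at the single point $0$.

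We show that the answer is governed by the number

$$\theta=\max\{|1-\lambda/\mu|\ :\ \lambda\in E\cup\Lambda,\ \mu\in E\}. \tag{1.2}$$

Here $E$ is the essential spectrum of $A$, and $\Lambda$ is the set of *hidden* eigenvalues, which generalize the quasi-null components of [5]. The answer is yes if $\theta<1/216$. If $E$ has capacity zero, for example if it is countable, the answer is yes for $\theta<1$, and this threshold is sharp. By contrast, the true minimal residual method converges superlinearly whenever $E$ has capacity zero [15].

The paper is arranged as follows. Section 2 states the main theorem and its consequences. In Section 3, we derive estimates for the Lanczos polynomials. Sections 4 and 5 treat essential spectra in a disk and near a set of capacity zero, respectively. Section 6 contains the examples which establish sharpness, and Section 7 some concluding remarks.

Throughout, arithmetic is exact, and $A=A^T$ is a bounded invertible operator on complex $\ell^2$ with spectrum $\sigma(A)$. We write $\Pi_k$ for the polynomials of degree at most $k$, and $\|p\|_V=\sup_V|p|$. Capacity means logarithmic capacity. The letter $C$ denotes constants which do not depend on the iteration indices. Finally, $a_n\lesssim b_n$ means $a_n\le e^{o(n)}b_n$, uniformly in any auxiliary indices.

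## 2. The QMR method for complex symmetric operators.

Set

$$\mathcal L(p)=r_0^Tp(A)r_0,\qquad f(z)=r_0^T(z-A)^{-1}r_0 .$$

An index $k\ge1$ is *regular* if the matrix $[\mathcal L(z^{j+l})]_{j,l=0}^{k-1}$ is nonsingular. The index $0$ also counts as regular. Thus $k$ is regular if, and only if, exactly one monic polynomial of degree $k$ is orthogonal to $\Pi_{k-1}$ with respect to $\mathcal L(pq)$.

The Lanczos process has no breakdown if all indices are regular, and its look-ahead version steps over the other indices [9]. If there is a last regular index, the process ends, either regularly or with an incurable breakdown. From now on we assume that

$$\text{there are infinitely many regular indices.} \tag{2.1}$$

By Kronecker's theorem [7], this means that $f$ is not rational. In particular, $p(A)r_0\ne0$ for all polynomials $p\ne0$.

Write the Lanczos vectors as $\psi_k(A)r_0$, where $\deg\psi_k=k$. For regular $k$, the polynomial $\psi_k$ is orthogonal to $\Pi_{k-1}$. For other $k$ it may be arbitrary. We normalize by $\|\psi_k(A)r_0\|=1$, which is the weighting recommended in [5, (4.11)].

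A Krylov residual has the form $\sum_{j\le k}c_j\psi_j(A)r_0$ with $\sum c_j\psi_j(0)=1$, and QMR minimizes $\sum|c_j|^2$. This gives the known representation (cf. [19])

$$r_k=\tau_k^2\sum_{j=0}^k\overline{\psi_j(0)}\,\psi_j(A)r_0,\qquad \tau_k=\Big(\sum_{j=0}^k|\psi_j(0)|^2\Big)^{-1/2}. \tag{2.2}$$

If $j$ is regular and $\psi_j(0)\ne0$, then $r_j^{BCG}=\psi_j(A)r_0/\psi_j(0)$ is the biconjugate gradient residual. Let $\nu_k$ be the least norm of the existing $r_j^{BCG}$ with $j\le k$, and put

$$\rho=\liminf_{k\to\infty}\nu_k^{1/k}\le1 .$$

By (2.2), $\|r_k\|\le\sqrt{k+1}\,\tau_k\le\sqrt{k+1}\,\nu_k$. Hence

$$\liminf_{k\to\infty}\|r_k\|^{1/k}\le\rho . \tag{2.3}$$

So both QMR and BCG reach every tolerance if $\rho<1$.

Let $E$ be the set of all $z$ for which $z-A$ is not Fredholm, and let $\Omega$ be the unbounded component of $\mathbf C\setminus E$. The resolvent is meromorphic in $\Omega$ [8, Section XI.8]. We call $\lambda\in\Omega$ *hidden* if $(z-A)^{-1}r_0$ has a pole at $\lambda$ of higher order than $f$ has there, where holomorphy counts as order zero. The set of hidden eigenvalues is denoted by $\Lambda$. It can accumulate only on $E$, so that $E\cup\Lambda$ is compact and (1.2) is well defined.

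To interpret this notion, let $P$ be the Riesz projector of an eigenvalue $\lambda\in\Omega$, and let $u=Pr_0$. Since $P=P^T=P^2$, we have $r_0^Tu=u^Tu$. Thus a semisimple eigenvalue is hidden exactly when $u$ is quasi-null. An algebraically simple eigenvalue is never hidden, since $u\ne0$ and $u^Tu=0$ would give $u^Tx=u^TPx=0$ for all $x$.

Our main result is the following.

**THEOREM 2.1.** *Assume (2.1), and let $\theta$ be given by (1.2).*

*(a) We have $\rho\le216\,\theta$.*

*(b) If $E$ has capacity zero, then $\rho\le\theta$.*

The two parts are proved in Sections 4 and 5. Part (b) and Theorem 6.2(a) below give an exact criterion.

**COROLLARY 2.2.** *Let $E_0\not\ni0$ be a nonempty compact set of capacity zero. QMR reaches every tolerance for all pairs $A,r_0$ satisfying (2.1), $E=E_0$, and $\Lambda=\emptyset$ if, and only if,*

$$|\lambda-\mu|<|\mu|\quad\text{for all}\quad\lambda,\mu\in E_0 .$$

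The case $E=\{1\}$ of Theorem 2.1(b) yields an operator counterpart of [5, Corollary 5.2].

**COROLLARY 2.3.** *Let $A-I$ be compact, and assume (2.1). If no eigenvalue with $|1-\lambda|\ge1$ is hidden, then QMR reaches every tolerance. If no eigenvalue is hidden, in particular if all eigenvalues $\lambda\ne1$ are algebraically simple, then $\liminf\|r_k\|^{1/k}=0$.*

An example is the complex Helmholtz equation $-\Delta u-\sigma_1u+i\sigma_2u=g$ on a bounded domain, with bounded coefficients and Dirichlet conditions. Preconditioning by the Laplacian gives

$$A=I+(-\Delta)^{-1/2}(i\sigma_2-\sigma_1)(-\Delta)^{-1/2}.$$

This is a compact perturbation of $I$, and it is complex symmetric in any real orthonormal basis.

The results carry over to discretizations. Suppose that all indices are regular for $A,r_0$. Let a sequence of finite complex symmetric matrices converge strongly to $A$, and let their starting residuals converge to $r_0$. By (2.2), their $k$th QMR residuals converge to $r_k$ for each fixed $k$. Hence, if $\rho<1$, the number of steps needed for a given tolerance is bounded for all sufficiently fine discretizations.

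## 3. Estimates for the Lanczos polynomials.

For $n\ge0$, let $q_n$ be a nonzero multiple of $\psi_k$, where $k$ is the largest regular index not exceeding $n$. The scaling will be chosen later. Clearly,

$$\nu_n\le\|q_n(A)r_0\|/|q_n(0)| . \tag{3.1}$$

It is well known [9] that $q_n$ is orthogonal to all of $\Pi_{n-1}$. Indeed, suppose that $l<n$ is the first exponent with $\mathcal L(z^l\psi_k)\ne0$. In the basis $1,\dots,z^{k-1},\psi_k,\dots,z^{l-k}\psi_k$ of $\Pi_l$, the form $\mathcal L(pq)$ is then block diagonal with two nonsingular blocks, the second one antitriangular. So $l+1$ is regular and $k<l+1\le n$, a contradiction.

Define

$$R_n(z)=r_0^Tq_n(A)(z-A)^{-1}r_0=q_n(z)f(z)-p_n(z),$$

where $p_n$ is a polynomial. By (2.1), $R_n\not\equiv0$ in $\Omega$. Orthogonality gives the classical formula

$$Q(z)R_n(z)=r_0^TQ(A)q_n(A)(z-A)^{-1}r_0\quad\text{for all}\quad Q\in\Pi_n . \tag{3.2}$$

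In particular, $R_n=O(z^{-n-1})$ at infinity. Therefore, for $n\le m$,

$$W_{n,m}:=q_mR_n-q_nR_m=q_np_m-q_mp_n\in\Pi_{m-n-1}, \tag{3.3}$$

where $\Pi_{-1}=\{0\}$. For consecutive indices this is a constant,

$$\eta_j:=q_{j+1}(z)R_j(z)-q_j(z)R_{j+1}(z). \tag{3.4}$$

By (3.4), one of $q_j(0)$ and $q_{j+1}(0)$ is large when $R_j(0)$ and $R_{j+1}(0)$ are small compared with $\eta_j$. This use of two consecutive indices is standard for complex Jacobi matrices [3]. Near-breakdowns, however, can make $\eta_j$ arbitrarily small. We shall show that on suitable stretches of indices the remainders are then correspondingly small.

### 3.1. Removal of outlying eigenvalues.

**LEMMA 3.1.** *Let $U$ be a bounded open set containing $\mathbf C\setminus\Omega$.*

*(a) There is a polynomial $\pi\ne0$, of degree $d$ say, with zeros in $\sigma(A)$, such that for $n\ge d$ the function $\pi R_n$ is holomorphic near $\mathbf C\setminus U$ and*

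$$|Q(z)\pi(z)R_n(z)|\le C\|Qq_n\|_U\quad\text{for all}\quad z\notin U,\ Q\in\Pi_{n-d}.$$

*(b) If also $\Lambda\subset U$, then $\|q_n(A)r_0\|\le C\|q_n\|_U$ for $n\ge d$.*

*Proof.* (a) The set $\sigma(A)\setminus U$ consists of finitely many poles $\lambda$ of the resolvent. Let $r_0=v+\sum u_\lambda$ be the corresponding spectral decomposition. Let $A_0$ be the part of $A$ belonging to the compact set $\sigma(A)\cap U$. Choose $\pi$ with zeros at the points $\lambda$ such that $\pi(A)u_\lambda=0$ for each of them. By (3.2),

$$Q(z)\pi(z)R_n(z)=r_0^T(Q\pi q_n)(A_0)(z-A_0)^{-1}v .$$

Cauchy's formula gives $\|p(A_0)\|\le C\|p\|_U$ for all polynomials $p$. This proves the estimate, in fact on any closed set disjoint from $\sigma(A_0)$.

(b) The term $q_n(A)v$ is bounded as above. If $u_\lambda\ne0$, then $(z-A)^{-1}r_0/f(z)$ is holomorphic at $\lambda$, because $\lambda$ is not hidden. Integrating over a small fixed circle about $\lambda$, we obtain

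$$q_n(A)u_\lambda=\frac1{2\pi i}\oint q_n(z)(z-A)^{-1}r_0\,dz=\frac1{2\pi i}\oint R_n(z)\frac{(z-A)^{-1}r_0}{f(z)}\,dz .$$

On this circle, $|R_n|\le C\|q_n\|_U$ by the proof of (a) with $Q=1$. □

### 3.2. Stretches of near-breakdowns.

If $\eta_n=\dots=\eta_{m-1}=0$, then $p_n/q_n=p_m/q_m$ and $W_{n,m}=0$. We need a quantitative version of this fact.

Consider norms $[\,\cdot\,]_k$ on the spaces $\Pi_k$. Suppose that, for some $\alpha>0$ and $\gamma\ge e$, and for all $q\in\Pi_k$ and $p\in\Pi_D$,

$$[q]_{k+1}\le[q]_k,\qquad[qp]_{k+D}\le[q]_k[p]_D, \tag{3.5}$$

$$[q]_k[p]_D\le\Big(\frac{\gamma(k+D)}D\Big)^{\alpha D}[qp]_{k+D}\quad\text{if}\quad D\ge1. \tag{3.6}$$

**LEMMA 3.2.** *Assume (3.5–6), and normalize $[q_k]_k=1$ for all $k$. Let $m=n+\ell$ with $\ell\ge1$, and let $N=m+\ell/2$. Then, for $n\le k<m$,*

$$[W_{k,m}]_{m-k-1}\le\ell\,\Big(\frac{2\gamma N}{\ell}\Big)^{2\alpha\ell}\max_{n\le j<m}|\eta_j| .$$

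*Proof.* Let $\varphi(D)=(2\gamma N/D)^{2\alpha D}$ and $\varphi(0)=1$. This function increases on $[0,N]$ and satisfies

$$(\gamma N/D)^{\alpha D}\varphi(D/2)=\varphi(D).$$

It suffices to prove that, for $n\le j<l\le m$ and $D=l-j-1$,

$$[W_{j,l}]_D\le\varphi(D)\,(|\eta_j|+\dots+|\eta_{l-1}|). \tag{3.7}$$

We use induction on $D$. The case $D=0$ follows from (3.5), provided $[1]_0\le1$. We include the normalization $[1]_0=1$ in our assumptions on the norms; it holds for both families used below.

For $D\ge1$, put $k=\lfloor(j+l)/2\rfloor$. By (3.3),

$$q_kW_{j,l}=q_lW_{j,k}+q_jW_{k,l}.$$

The formal degrees of all three products are at most $k+D\le N$. Thus (3.5–6) give

$$[W_{j,l}]_D\le(\gamma N/D)^{\alpha D}\big([W_{j,k}]_{k-j-1}+[W_{k,l}]_{l-k-1}\big).$$

Both $k-j-1$ and $l-k-1$ are at most $D/2$, and (3.7) follows. □

### 3.3. Two families of norms.

The first family consists of the Bombieri norms

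$$\Big[\sum a_jz^j\Big]_k=\Big(\sum|a_j|^2\big/\tbinom kj\Big)^{1/2}.$$

They satisfy (3.5) and $|q(z)|\le[q]_k(1+|z|^2)^{k/2}$, by the Cauchy–Schwarz inequality. Bombieri's inequality [2] states that $[q]_k[p]_D\le\binom{k+D}{D}^{1/2}[qp]_{k+D}$. Hence (3.6) holds with $\alpha=1/2$ and $\gamma=e$.

The second family is $[\,\cdot\,]_k=\|\cdot\|_V$, where $V$ is the closed $\varepsilon$-neighborhood of a nonempty compact set. Here (3.5) is clear. To check (3.6), let $F$ be holomorphic on $|z-a|\le h$, and let $p\ne0$ be a polynomial with zeros $\zeta$. The function $\log|F|$ is subharmonic, and the mean of $\log|z-\zeta|$ over $|z-a|=h$ equals $\log\max\{h,|a-\zeta|\}$. Therefore

$$\|p\|_V\,|F(a)|\le\max_{|z-a|=h}|pF|\ \prod_\zeta\frac{\max_{z\in V}|z-\zeta|}{\max\{h,|a-\zeta|\}} . \tag{3.8}$$

If $a\in V$, each factor in the product is at most $1+\operatorname{diam}V/h$.

Now take $F=q$, a point $a\in V$ with $|q(a)|=\|q\|_V$, and $h=\varepsilon D/(k+D)$. Since $a$ lies in a closed disk of radius $\varepsilon$ contained in $V$, the maximum in (3.8) is at most $(1+h/\varepsilon)^{k+D}\|qp\|_V\le e^D\|qp\|_V$. So (3.6) holds with $\alpha=1$ and $\gamma=e(1+\operatorname{diam}V/\varepsilon)$.

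Finally, we record how indices will be selected. For any bounded sequence $t_n>0$, there is an infinite set $\mathcal N$ such that

$$\sup_{k\ge n}t_k\le(1+o(1))\,t_n\quad\text{as}\quad n\to\infty,\ n\in\mathcal N. \tag{3.9}$$

To obtain it, choose for each $l$ an index $n\ge l$ with $t_n\ge(1-1/l)\sup_{k\ge l}t_k$.

## 4. Essential spectrum in a disk.

Theorem 2.1(a) follows from the next result by taking any $\mu\in E$ and $\vartheta=\theta$.

**THEOREM 4.1.** *Assume (2.1). If $E\cup\Lambda$ lies in the disk $|z-\mu|\le\vartheta|\mu|$, where $\mu\ne0$, then $\rho\le216\,\vartheta$.*

*Proof.* Since $\rho\le1$, and since $\vartheta$ may be increased by an arbitrarily small amount, we can assume that $0<\vartheta<1/216$ and that $E\cup\Lambda$ lies in the open disk.

The operator $B=(I-A/\mu)/(16\vartheta)$ generates the same Lanczos vectors as $A$. Lemmas 3.1 and 3.2 do not use invertibility. We apply them to $B$ with $U=\{|z|<1/16\}$, and in this proof $q_n,R_n,W_{n,m},\eta_n$ refer to $B$. The origin is mapped to $z_0=1/(16\vartheta)>4$, which is not in $\sigma(B)$.

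Normalize $[q_n]_n=1$ in the Bombieri norm. Then $\|q_n\|_U\le\kappa^n$ with $\kappa=\sqrt{257}/16$. By (3.1) and Lemma 3.1(b),

$$\nu_n\le C\kappa^n/|q_n(z_0)| . \tag{4.1}$$

The functions $S_n=z^{n+1-d}\pi R_n$ are holomorphic for $1/16\le|z|\le\infty$. Put $M_n(s)=\max_{|z|=s}|S_n|$. Lemma 3.1(a) with $Q=z^{n-d}$ yields

$$0<M_n(4)\le M_n(1/16)\le C(\kappa/16)^n. \tag{4.2}$$

Apply (3.9) to $t_n=M_n(4)^{1/n}$, let $n\in\mathcal N$ be large, and set $m=\lceil3n/2\rceil$. For $k\ge n$ we have $t_k<1$, and hence

$$M_k(4)\le t_k^n\lesssim M_n(4),\qquad M_m(4)^{2/3}\le t_m^n\lesssim M_n(4). \tag{4.3}$$

By Hadamard's three circles theorem,

$$M_m(1)\le M_m(1/16)^{1/3}M_m(4)^{2/3}\lesssim(\kappa/16)^{n/2}M_n(4). \tag{4.4}$$

Next, we claim that

$$M_n(4)\le\beta^m\max_{|z|=1}|q_mS_n|,\qquad\beta=4\sqrt2/3. \tag{4.5}$$

Write $q_m=\prod_{l=1}^m(a_lz+b_l)$, where $a_l=0$ is allowed. On the unit circle,

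$$|a_lz+b_l|=|a_l+b_l/z|=|\overline{b_l}+\overline{a_l}/z|.$$

Let $h_l$ be one of the last two functions whose constant term has the larger modulus. On $|z|=4$,

$$|h_l|\ge\tfrac34\max\{|a_l|,|b_l|\}\ge\beta^{-1}[a_lz+b_l]_1 .$$

By (3.5), $\prod[a_lz+b_l]_1\ge1$. The maximum principle for $S_n\prod h_l$ now gives (4.5).

From (3.3), we have

$$q_mS_n=z^{n+1-d}\pi W_{n,m}+z^{n-m}q_nS_m .$$

We insert this into (4.5). By (4.4), the contribution of the second term is

$$\lesssim\beta^{3n/2}\,2^{n/2}(\kappa/16)^{n/2}M_n(4)=(\beta^3\kappa/8)^{n/2}M_n(4).$$

Since $\beta^3\kappa/8<0.85$, it can be absorbed into the left-hand side.

To the first term we apply Lemma 3.2, with $\ell=\lceil n/2\rceil$ and $2eN/\ell\to7e$. Let $j$ maximize $|\eta_j|$ for $n\le j<m$. Then

$$M_n(4)\lesssim\beta^{3n/2}\,2^{n/4}(7e)^{n/2}|\eta_j|=\Gamma^n|\eta_j|,\qquad\Gamma^2=\frac{1792\,e}{27}<181. \tag{4.6}$$

In particular, $\eta_j\ne0$.

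Since $\pi(z_0)\ne0$, the estimates (4.3) and (4.6) show that

$$|R_j(z_0)|+|R_{j+1}(z_0)|\lesssim z_0^{-j}\,\Gamma^n|\eta_j| .$$

By (3.4), one of the indices $k\in\{j,j+1\}$ satisfies $1/|q_k(z_0)|\lesssim z_0^{-k}\Gamma^n\le(\Gamma/z_0)^k$. Together with (4.1), this gives

$$\rho\le\kappa\Gamma/z_0=\sqrt{257}\,\Gamma\vartheta<216\,\vartheta .\qquad\square$$

*Remark 4.2.* The proof has a consequence for Padé approximation. Let $f$ be any nonrational function which is meromorphic near $1/16\le|z|\le\infty$ and vanishes at infinity, and let $\pi$ remove its poles. Then (4.2) follows from Cauchy's formula, and (4.3–6) remain valid. At any point $|z|\ge4$ which is not a pole, (3.4) gives

$$\min_{k=j,j+1}\Big|f-\frac{p_k}{q_k}\Big|\le\frac{2\max\{|R_j|,|R_{j+1}|\}^2}{|\eta_j|}\lesssim\Big(\frac{\kappa\Gamma}{16|z|^2}\Big)^n\to0 .$$

Now invert the variable, and consider a function which is meromorphic near the closed unit disk and holomorphic at $0$. Along a single sequence of indices $j$, the better of its Padé approximants $[j/j]$ and $[j+1/j+1]$ converges at every point of the disk of radius $1/64$, poles excepted. There is no further exceptional set (cf. [13] and the questions in [14, Section 1]).

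## 5. Essential spectrum near a set of capacity zero.

We prove a statement which also covers sufficiently tight clusters. Theorem 2.1(b) is the case $E_0=E$, $K_0=E\cup\Lambda$.

The auxiliary polynomial in (5.1) is the device of Pommerenke [16]. That fast rational approximability limits the number of spurious poles along a subsequence goes back to Lubinsky [12]. Lemma 3.2 allows us to pass from such a count to an estimate at a prescribed point.

**THEOREM 5.1.** *Let $E_0\subset K_0$ be nonempty compact sets, where $0\notin E_0$ and $E_0$ has capacity zero. Let*

$$\theta'>\max\{|1-\lambda/\mu|:\lambda\in K_0,\ \mu\in E_0\}.$$

*Then $E_0$ has an open neighborhood $G$ such that $\rho\le\theta'$ for all pairs $A,r_0$ satisfying (2.1), $E\subset G$, and $\Lambda\subset K_0\cup G$.*

*Proof.* We use three small parameters $\varepsilon,\delta,t\in(0,1)$, chosen in this order. Constants $c\ge1$ depend only on $E_0,K_0,\varepsilon$, and constants $c_\delta$ also on $\delta$. Neither kind depends on $t$, $A$, or $r_0$.

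Let $V$ be the closed $\varepsilon$-neighborhood of $K_0$. Fix $\varepsilon$ so small that $2\varepsilon<\operatorname{dist}(0,E_0)$ and

$$\theta_\varepsilon:=\max\{|1-z/\zeta|:z\in V,\ \operatorname{dist}(\zeta,E_0)\le\varepsilon\}<\theta' .$$

Normalize $\|q_n\|_V=1$.

*Step 1: decay of the remainders.* Since $E_0$ has capacity zero, there are monic polynomials $T$ with zeros in $E_0$ for which $g=|T|^{1/\deg T}$ is arbitrarily small on $E_0$ [17, Section 5.5]. Note that $g\ge\operatorname{dist}(\cdot,E_0)$.

Fix such a $T$ with $g<\varepsilon/4$ on $E_0$, and let $\sigma>0$ be the distance from $E_0$ to $\{g\ge\varepsilon/4\}$. Choose a second such polynomial $T_1$ whose function $g_1$ is less than $t\sigma$ on $E_0$, and set

$$G=\{g_1<t\sigma\}\subset\{g<\varepsilon/4\}\subset V .$$

Let $A,r_0$ be as in the theorem. By the maximum principle, $G$ contains $\mathbf C\setminus\Omega$. Take $\pi$ from Lemma 3.1(a) with $U=G$, and put

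$$F_n=\pi R_n,\qquad M_n(s)=\max_{g=s}|F_n|=\sup_{g\ge s}|F_n|\qquad(s\ge\varepsilon/4,\ n\ge d).$$

Let $Q$ be the highest power of $T_1$ in $\Pi_{n-d}$. Since $g_1\ge\sigma$ on $\{g\ge\varepsilon/4\}$, the lemma gives

$$M_n(\varepsilon/4)\le Ct^n. \tag{5.1}$$

*Step 2: comparison of two indices.* Apply (3.9) to $t_n=M_n(\varepsilon/2)^{1/n}$, and let $n\in\mathcal N$ be large. Set

$$\ell=\lceil\delta n\rceil,\qquad m=n+\ell,\qquad x=\frac{1+\delta/2}{1+\delta},\qquad s_1=2^x\varepsilon/4 .$$

The function $\log g$ is harmonic on $\{\varepsilon/4\le g\le\varepsilon/2\}$. So the maximum principle and (5.1) yield

$$M_m(s_1)\le M_m(\varepsilon/4)^{1-x}M_m(\varepsilon/2)^x\le t_m^{(1+\delta/2)n}\lesssim t^{\delta n/2}M_n(\varepsilon/2). \tag{5.2}$$

By (3.3),

$$q_mF_k=\pi W_{k,m}+q_kF_m,\qquad n\le k\le m. \tag{5.3}$$

Choose $h>0$ so that all closed disks of radius $h$ centered on $\{g=\varepsilon/2\}$ lie in $\{s_1\le g\le\varepsilon\}\subset V$. On these disks, apply (3.8) with $p=q_m$ and $F=F_n$. Writing $w=\|W_{n,m}\|_V$, we get

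$$M_n(\varepsilon/2)\le c_\delta^n\,\big(Cw+M_m(s_1)\big).$$

If $t$ is small enough, (5.2) allows us to absorb the last term. Hence $w>0$, and a second use of (5.2) gives

$$M_m(s_1)\lesssim(c_\delta t^{\delta/2})^n\,w . \tag{5.4}$$

*Step 3: the zeros of $q_m$.* Let $g(z)=s\in[\varepsilon/2,\varepsilon]$, and let $\zeta$ be a zero of $\pi W_{n,m}$. If $\operatorname{dist}(\zeta,V)\ge1$, the ratio $|z-\zeta|/\max_{y\in V}|y-\zeta|$ is at least $1/c$. Otherwise it is at least

$$\big|s^{\deg T}-|T(\zeta)|\big|/c,$$

because $T$ is Lipschitz continuous on bounded sets.

The product of these numerators is the modulus of a monic polynomial in $s^{\deg T}$. By Chebyshev's theorem, a monic polynomial of degree $k$ has modulus at least $(|J|/4)^k$ on some subinterval of any given interval $J$. Thus we can choose $s$ so that the level curve $\{g=s\}$ is smooth and

$$|\pi W_{n,m}|\ge c^{-\ell-d}\,\|\pi\|_V\,w\quad\text{on}\quad\{g=s\}.$$

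For small $t$ and large $n$, this exceeds $|q_nF_m|$, by (5.4).

Orient the curve as the boundary of $\{g<s\}$. By (5.3), the function $q_mF_n$ has no zeros on it and has the same winding number as the polynomial $\pi W_{n,m}$. This number is nonnegative. On the other hand, $F_n$ is holomorphic outside the curve and vanishes at infinity to order at least $n+1-d$. Its winding number is therefore at most $-(n+1-d)$.

It follows that $q_m$ has at least $n+1-d$ zeros in $\{g<s\}$. All of these lie within $\varepsilon$ of $E_0$.

*Step 4: evaluation at the origin.* Let $j$ maximize $|\eta_j|$ for $n\le j<m$. Since $N\le3n$ for large $n$, Lemma 3.2 gives

$$\|W_{k,m}\|_V\lesssim(c/\delta)^{2\delta n}|\eta_j|,\qquad n\le k\le m. \tag{5.5}$$

As $w>0$, we have $\eta_j\ne0$.

The disk $|z|\le\varepsilon$ lies in $\{g>\varepsilon\}$. On this disk, every $p\in\Pi_k$ satisfies $|p|\le c^k\|p\|_V$. If $t$ is small enough, (5.4) therefore shows that $|q_kF_m|\le w$ there for large $n$. By (5.3) and (5.5), with a larger $c$,

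$$\max_{|z|=\varepsilon}|q_mF_k|\lesssim(c/\delta)^{2\delta n}|\eta_j|,\qquad n\le k\le m.$$

Now apply (3.8) with $p=q_m$, $F=F_k$, $a=0$, and $h=\varepsilon$. By Step 3, $n+1-d$ of the factors are at most $\theta_\varepsilon$. There are at most $\ell+d$ further factors, each at most $c$. Since $\pi(0)\ne0$, we obtain, after enlarging $c$ once more,

$$|R_k(0)|\lesssim\Theta^n|\eta_j|,\qquad\Theta=\theta_\varepsilon(c/\delta)^{2\delta},\qquad n\le k\le m.$$

By (3.4), $1/|q_k(0)|\lesssim\Theta^n$ for $k=j$ or $k=j+1$.

Finally, Lemma 3.1(b), applied to the interior of $V$, gives $\|q_k(A)r_0\|\le C$. Hence $\nu_m\lesssim\Theta^n$ by (3.1), and $\rho\le\Theta^{1/(1+\delta)}$. This bound does not depend on $t$ and tends to $\theta_\varepsilon<\theta'$ as $\delta\to0$. It remains to fix first $\delta$ and then $t$ sufficiently small. □

## 6. Examples.

All operators in this section are diagonal. A functional $\mathcal L(p)=\sum w_jp(\xi_j)$ with bounded nodes $\xi_j$ and summable weights $w_j$ is realized by

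$$A=\operatorname{diag}(\xi_j),\qquad r_0=(\sqrt{w_j}\,).$$

We construct such functionals by adding nodes in stages, in the manner of the gliding hump constructions of Padé theory [18].

Let $\mathcal L_0$ have $N\ge0$ distinct nodes with nonzero weights. Then $N$ is regular for $\mathcal L_0$, and the corresponding monic orthogonal polynomial is $\omega=\prod_{j\le N}(z-\xi_j)$.

**LEMMA 6.1.** *Let $\mathcal M_\delta$ and $\mathcal M$ be linear functionals with $\mathcal M_\delta(p)\to\mathcal M(p)$ for all polynomials $p$ as $\delta\to0$. Suppose that $l$ is regular for $p\mapsto\mathcal M(\omega^2p)$, with monic orthogonal polynomial $\chi$. Then, for small $\delta>0$, the index $N+l$ is regular for $\mathcal L_0+\delta\mathcal M_\delta$, and its monic orthogonal polynomial tends to $\omega\chi$.*

*Proof.* Write the unknown polynomial as $a+\omega q$, where $a\in\Pi_{N-1}$ and $q$ is monic of degree $l$. The orthogonality conditions form the square linear system

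$$\mathcal L_0(ap)+\delta\mathcal M_\delta\big((a+\omega q)p\big)=0\quad(p\in\Pi_{N-1}),$$

$$\mathcal M_\delta\big((a+\omega q)\omega p\big)=0\quad(p\in\Pi_{l-1}).$$

The limiting system has the unique solution $a=0$, $q=\chi$. □

Each Hankel determinant, and each regular polynomial, depends continuously on finitely many moments. At every stage below, we take $\delta$ so small that the finitely many strict inequalities obtained earlier persist with a fixed margin, and that the weights remain summable. These inequalities then hold for the final functional.

**THEOREM 6.2.** *Let $E_0\not\ni0$ be compact, and let $\mu\in E_0$.*

*(a) Let $\lambda\in E_0$ satisfy $|1-\lambda/\mu|\ge1$. Then there are an invertible diagonal $A$ with distinct diagonal entries and $E=E_0$, and a vector $r_0$, such that all indices are regular and $\inf_k\|r_k\|>0$.*

*(b) Let $\lambda\in\mathbf C$ satisfy $0<|1-\lambda/\mu|<1$. Then there are an invertible diagonal $A$ and a vector $r_0$ such that $E=E_0$, $\Lambda\subset\{\lambda\}$, all indices are regular, and $\lim\|r_k\|^{1/k}=|1-\lambda/\mu|$.*

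*Proof.* It suffices to achieve $E\subset E_0$. Indeed, we may append distinct nonzero diagonal entries whose set of accumulation points is $E_0$, and give $r_0$ zero components there.

Fix a small $\epsilon>0$. An *ordinary node* in position $k$ is $\xi_k=(1-\epsilon2^{-k})\mu$, added with a small weight $\delta$. We write $\Phi_k(z)=\prod_{j\le k}(1-z/\xi_j)$.

(a) Let $y_l=(1+\epsilon2^{-l})\lambda$ for $l\ge1$. We use ordinary nodes except in pairs of positions $k_l,k_l+1$, where $k_{l+1}\ge k_l+2$. In these positions we add the two nodes of the functional

$$\delta\mathcal M_\delta(p)=4^{-l}p(y_l)-(4^{-l}-\delta)\,p\big((1+\delta^2)y_l\big).$$

Here $\mathcal M_\delta(p)\to p(y_l)$ as $\delta\to0$. By Lemma 6.1 and the remark preceding it, we can keep all indices regular and each $\psi_k/\psi_k(0)$ as close to $\Phi_k$ as we wish. The component of $r_0$ at $y_l$ is $2^{-l}$, however small $\delta$ is.

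The strictly convex function $s\mapsto|1-s\lambda/\mu|^2$ equals $1$ at $s=0$ and is at least $1$ at $s=1$. It therefore increases strictly for $s\ge1$. So every ordinary node satisfies $|1-y_l/\xi_j|\ge|1-y_l/\mu|>1$. For $k<k_l$, it follows that

$$|\Phi_k(y_l)|\ge|1-y_l/\mu|^{k-2l}\prod_{j<l}(1-y_l/y_j)^2 .$$

The right-hand side is positive and does not depend on the positions of the pairs. For $l\ge2$, choose $k_{l-1}$ in advance so large that it exceeds $2^lk$ for all $k\ge k_{l-1}$.

We can then arrange that $\|r_k^{BCG}\|>k$, that is, $|\psi_k(0)|<1/k$, for all $k\ge k_1$. Hence $\inf\tau_k>0$. By (2.2) and orthogonality,

$$r_0^Tr_k=\tau_k^2\,r_0^Tr_0/\|r_0\|^2 .$$

Since the index $1$ is regular, $r_0^Tr_0\ne0$. This proves (a).

(b) We use only ordinary nodes, with $\epsilon$ so small that none equals $\lambda$. We prefix two diagonal entries equal to $\lambda$, at which $r_0$ has the components $1$ and $i$. This does not change $\mathcal L$.

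Let $u=(1,i,0,\dots)^T$ and $a=1-\lambda/\mu$. Since $\sum|\xi_j-\mu|<\infty$, the quotient $\Phi_k(\lambda)/a^k$ tends to a limit $a_0\ne0$. Moreover, $\Phi_k$ vanishes at the first $k$ nodes. If the weights decrease fast enough, we therefore have

$$r_k^{BCG}=a_0a^k\big(u+o(1)\big).$$

By (2.2), $r_k$ is the average of the vectors $r_j^{BCG}$, $j\le k$, with weights $\|r_j^{BCG}\|^{-2}$. Summing the resulting geometric series gives

$$r_k=a_0\,\frac{1-|a|^2}{1-\overline a}\,a^k\big(u+o(1)\big).\qquad\square$$

*Example 6.3.* Take $E_0=\{1,2\}$ in part (a). The operator is real and diagonal, with simple eigenvalues in $[1-\epsilon,\,2+2\epsilon]$, and $r_0$ is complex. No breakdown occurs, and yet QMR never reaches a certain positive tolerance. For the finite sections, the number of steps needed to reach it tends to infinity.

The equivalent real system [5, (6.1)] is positive definite with condition number close to $2$, so classical CG solves it rapidly. Thus the preference for complex over real systems, which [5, Section 6.2] derives from a comparison of Krylov subspaces, does not extend to QMR in the worst case.

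Similarly, the choice $E_0=\{2/3,4/3\}$ shows that a disk with $\vartheta=1/3$ in Theorem 4.1 does not guarantee convergence.

Our last example shows that the lower limit in (2.3) is needed even when $\theta=0$.

**PROPOSITION 6.4.** *For every $\epsilon\in(0,1)$, there are a real diagonal $A$ and a vector $r_0$ such that $A-I$ is compact, $\|A-I\|\le\epsilon$, $\Lambda=\emptyset$, all indices are regular, and $\limsup\|r_k\|=\infty$.*

*Proof.* We prefix two diagonal entries equal to $1$, with components $1$ and $i$, and define $u$ as before. The other nodes will be distinct, and those of stage $s=1,2,\dots$ will lie in $(1,1+\epsilon/s)$. Then $E=\{1\}$ and $\Lambda=\emptyset$.

Suppose that $N$ nodes have been chosen, that all indices up to $N$ are regular, and that their polynomials do not vanish at $1$. Choose $L>0$ so that

$$v=(1+L)\frac{\omega(1)}{\omega(0)}\,u$$

has norm greater than $s$. Let $M$ be a large integer, and for small $\kappa>0$ define

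$$\chi_0=1,\qquad\chi_1=1+Lz,\qquad\chi_{l+1}=(1+\kappa z)\chi_l-\kappa\chi_{l-1}.$$

By Favard's theorem [4], these polynomials are orthogonal with respect to a functional for which all indices are regular. As $\kappa\to0$, each of $\chi_1,\dots,\chi_M$ tends to $1+Lz$.

Take $2M$ new nodes. By solving a Vandermonde system, we find a functional $\mathcal M$ on these nodes such that $p\mapsto\mathcal M(\omega^2p)$ agrees with the Favard functional on $\Pi_{2M-1}$. After an arbitrarily small change of the weights, they are nonzero, all indices $l\le2M$ are regular, and the corresponding polynomials do not vanish at $1$. Indeed, each of these conditions is the nonvanishing of a polynomial in the weights. The conditions for index $l$ hold when exactly $l$ weights are nonzero, so none of these polynomials vanishes identically.

Now add $\delta\mathcal M$. By Lemma 6.1, the induction hypothesis is preserved for small $\delta$, and the $M$ vectors $r_{N+1}^{BCG},\dots,r_{N+M}^{BCG}$ can be made arbitrarily close to $v$. The terms with $j\le N$ in both sums of (2.2) stay bounded independently of $M$, because $|\psi_j(0)|\le|\psi_j(0)/\psi_j(1)|$. If $M$ was chosen large enough, $r_{N+M}$ is therefore so close to $v$ that $\|r_{N+M}\|>s$. □

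## 7. Concluding remarks.

For a matrix, the absence of incurable breakdown suffices for QMR to solve (1.1). For an operator it does not. When the Lanczos process does not terminate, the essential spectrum has capacity zero, and $\theta<1$, the worst-case value of $\liminf\|r_k\|^{1/k}$ is exactly $\theta$. This is the convergence factor on $E\cup\Lambda$ of Richardson's iteration with the least favorable step size $1/\mu$, $\mu\in E$. Near-breakdowns can delay this convergence and can undo it temporarily, but they cannot prevent it.

We do not expect the constant $216$ to be sharp, and we have not determined whether $\rho\le\theta$ holds for essential spectra of positive capacity. Our results concern exact arithmetic and give no explicit bound on the number of steps. The first stage of the construction in Proposition 6.4, with $M$ arbitrarily large, shows that no such bound can depend only on $\|A-I\|$ and the tolerance.

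Finally, in Sections 2–5 the symmetry of $A$ served only to identify the Lanczos process and to interpret hidden eigenvalues. Theorems 2.1, 4.1, and 5.1 thus hold, with the same proofs, for nonsymmetric BCG and QMR with any second starting vector $s_0$ satisfying (2.1). One replaces $r_0^T$ by $s_0^T$ in the definitions of $\mathcal L$, $f$, and $R_n$.
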